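# Geometry Determines When Agreement Implies Accuracy for Substitutable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo, Neyman and Waggoner proved that two Bayesian experts whose signals are *rectangle substitutes*, and who $\epsilon$-agree about a number in $[0,1]$, are $10\epsilon^{1/3}$-accurate. We find the optimal guarantee for a quantity ranging over any bounded closed convex subset of Hilbert space. Up to a universal constant, it is determined by a clustering cost of that set. On a $d$-dimensional ball the rate is $\min\{1,\sqrt{d\epsilon}\}$, so in high dimension substitutes do not prevent false consensus. For distributions on $k$ outcomes under the Brier score it is $\min\{\sqrt{k\epsilon},\epsilon^{1/3}\}$, so the cube-root guarantee holds for any number of outcomes and is optimal in that generality. We also treat separable Bregman divergences. For KL divergence on $k\ge3$ outcomes, the optimal rate is $\sqrt{k\epsilon\log(1/\epsilon)}$ when $\epsilon\le k^{-2}$.

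## 1. Introduction

Alice and Bob are forecasting an election with many candidates. Alice has studied the polls and Bob has studied the campaigns. They talk until their probability distributions over the winner are nearly the same. Would they have reached a very different forecast by pooling all of their evidence?

Bayesians with a common prior cannot agree to disagree [Aum76], and a short conversation brings their estimates of a bounded number close together [Aar05]. Their shared estimate can still be poor, as it is for the XOR of two independent private bits. Frongillo, Neyman and Waggoner [FNW21] ruled this out under a diminishing-returns condition called rectangle substitutes. For a quantity in $[0,1]$, they showed that $\epsilon$-agreement implies $10\epsilon^{1/3}$-accuracy.

That theorem does not cover our election, and it cannot be applied one candidate at a time. The substitutes condition concerns the total error of the forecast, so the signals may be complements in one coordinate as long as the other coordinates compensate. We determine how much error can be hidden in this way.

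### 1.1. Overview of approach and results

Let the quantity take values in a closed convex set $\mathcal K$ of diameter $1$. Let $\Lambda(s)$ be the mean squared cost of clustering points of $\mathcal K$ so that points within distance $s$ share a cluster (Definition 3.1). Our main result, Theorem 3.2, is that **for every $\mathcal K$, the worst-case error under $\epsilon$-agreement and rectangle substitutes is, up to a universal constant,**
$$\inf_{s>0}\left\{\Lambda(s)+\frac{4\epsilon}{s^2}\right\}.$$
Evaluating this expression gives the first three rows below. The last row comes from Section 4.

| Forecast | Error measure | Optimal rate |
|---|---|---|
| Point of a ball in $\mathbb R^d$ | Squared distance | $\Theta(\min\{1,\sqrt{d\epsilon}\})$ |
| Distribution on $k$ outcomes | Brier score | $\Theta(\min\{\sqrt{k\epsilon},\epsilon^{1/3}\})$ |
| Distribution on $[0,1]$ | Continuous ranked probability score | $\Theta(\epsilon^{2/5})$ |
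| Distribution on $k\ge3$ outcomes | KL divergence, $\epsilon\le k^{-2}$ | $\Theta(\sqrt{k\epsilon\log(1/\epsilon)})$ |

The explicit bound in the second row is $\min\{12\sqrt{(k-1)\epsilon},\,8\epsilon^{1/3}\}$. Theorem 3.1 of [FNW21] is the bound $10\epsilon^{1/3}$ for $k=2$.

For the upper bound, we draw two copies of Alice's signal given Bob's. Substitutes controls the error whenever the two resulting expectations share a cluster, and agreement makes this likely.

The lower bound takes more work, because the substitutes inequality must hold exactly on every rectangle. Linear programming duality turns a large clustering cost into a random walk that tends to leave every cluster of small variance. We give the experts equal signals most of the time, and otherwise the two ends of a walk of heavy-tailed length. The event that their signals differ is what they fail to learn.

In Section 4 we extend the method to separable Bregman divergences, which also strengthens the general Bregman theorem of [FNW21]. Section 5 discusses markets and open questions.

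### 1.2. Related Work

The closest work is [FNW21] (see also [Ney24, Chapter 8]), which builds on the informational substitutes of Chen and Waggoner [CW16]. We use its model and its idea of applying substitutes to the signals on which Alice's expectation lies in a given cell.

Kong and Schoenebeck [KS23] rule out false consensus for conditionally independent signals. Their notion of consensus requires each expert to be close to an outside observer, which is stronger than requiring the experts to be close to each other. Collina et al. [CGG+25] give tractable protocols that aggregate information under a weak learning condition, which relaxes substitutes. Our question is the optimal guarantee over all protocols. We know of no earlier work that determines it for vector-valued quantities.

Our clustering cost is a mean-square, fractional relative of separating random partitions. For these, the factor $\sqrt d$ in Euclidean space is due to Charikar et al. [CCG+98]; see also [Nao21]. The threshold argument in Lemma 2.3 is familiar from correlated sampling [KT02]. The expression $\sum_i\min(x_i^2,s^2)$ and the use of inscribed boxes come from Gaussian estimation [DJ94, DLM90]. Section 4 uses the threshold representation of scoring rules due to Schervish [Sch89].

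## 2. Preliminaries

### 2.1. Information Structures

Let $\mathcal K$ be a bounded closed convex subset of a separable real Hilbert space. An *information structure* is a joint distribution of Alice's signal $\sigma\in\mathcal S$, Bob's signal $\tau\in\mathcal T$, and a quantity $Y\in\mathcal K$. We take the signal sets to be finite; no bound depends on their sizes. The *truth* is $X:=\mathbb E[Y\mid\sigma,\tau]$.

Errors are measured by a convex function $G$, through the Bregman and Jensen–Bregman divergences
$$D_G(y\|x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle,\qquad \mathrm{JB}_G(x,y)=\frac{G(x)+G(y)}2-G\Big(\frac{x+y}2\Big).$$
In Section 3 we take $G(x)=\|x\|^2$, for which these are $\|x-y\|^2$ and $\frac14\|x-y\|^2$. Logarithms are natural unless a base is shown.

### 2.2. Agreement Protocols

In a protocol, each message is a function of the sender's signal and the earlier messages. The signal pairs consistent with a transcript therefore form a rectangle $S\times T$. Let $a$ and $b$ be Alice's and Bob's expectations of $Y$, given their own signals and the transcript. They *$\epsilon$-agree* if $\mathbb E[\mathrm{JB}_G(a,b)]\le\epsilon$. When there has been no communication, we write $a(u)=\mathbb E[Y\mid\sigma=u]$ and $b(v)=\mathbb E[Y\mid\tau=v]$.

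### 2.3. Accuracy and Informational Substitutes

Bob's *error* is $\mathbb E[D_G(X\|b)]=\mathbb E[G(X)-G(b)]$, and he is *$\delta$-accurate* if it is at most $\delta$. The same terms apply to Alice. For a set $E$ of signal pairs, put
$$J(E):=\mathbb P[E]\,\big(\mathbb E[G(X)\mid E]-G(\mathbb E[X\mid E])\big),$$
with $J(E)=0$ if $\mathbb P[E]=0$. Before any communication, Bob's error is $\sum_vJ(\mathcal S\times\{v\})$.

**Definition 2.1** ([FNW21]). An information structure satisfies *rectangle substitutes* if, for all $S\subseteq\mathcal S$ and $T\subseteq\mathcal T$,
$$\sum_{u\in S}J(\{u\}\times T)+\sum_{v\in T}J(S\times\{v\})\le J(S\times T).\tag{1}$$

This is a rearrangement of Definitions 2.6 and 4.7 of [FNW21], read for vector-valued $Y$. On the rectangle, the second sum is the value of $\sigma$ to someone who knows $\tau$. The right side minus the first sum is its value to someone who does not.

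**Remark 2.2.** Conditioning on a transcript preserves (1), and (1) is symmetric in the experts. So suppose that, under (1), Bob's initial error is always at most $f(\mathbb E[\mathrm{JB}_G(a,b)])$, where $f$ is concave and nondecreasing. By Jensen's inequality over transcripts, both experts are then $f(\epsilon)$-accurate after any protocol that makes them $\epsilon$-agree.

### 2.4. Clusters and Roundings

Let $\pi$ be a probability distribution on a finite set $V\subseteq\mathcal K$. A cluster $B\subseteq V$ with $\pi$-weighted mean $\bar x$ has
$$\operatorname{cost}_\pi(B):=\sum_{x\in B}\pi_x\big(G(x)-G(\bar x)\big)=\inf_z\sum_{x\in B}\pi_xD_G(x\|z).$$
Suppose that $\pi$ is the law of $a(\sigma)$, and let $S_B=\{u:a(u)\in B\}$. Then (1) for $S_B\times\mathcal T$ reads
$$\sum_{v\in\mathcal T}J(S_B\times\{v\})\le\operatorname{cost}_\pi(B).\tag{2}$$

A *rounding* assigns to each point $x$ a discrete random point $Z_x$, whose law we denote by $\rho_x$. We write $\mathrm{TV}$ for total variation distance.

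**Lemma 2.3.** *For any rounding there are weights $\lambda_B\ge0$ on the nonempty subsets of $V$ such that, for all $x,y\in V$,*
$$\sum_{B\ni x,y}\lambda_B=1-\mathrm{TV}(\rho_x,\rho_y),\qquad\text{and}\qquad\sum_B\lambda_B\operatorname{cost}_\pi(B)\le\max_{x\in V}\mathbb E[D_G(x\|Z_x)].$$

*Proof.* Let $B_{z,t}=\{x\in V:\rho_x(z)>t\}$. Let $\lambda_B$ be the sum over $z$ of the length of $\{t>0:B_{z,t}=B\}$. The first sum is then $\sum_z\min(\rho_x(z),\rho_y(z))$. For the second, bound the cost of $B_{z,t}$ using the center $z$, integrate over $t$, and sum over $z$. ∎

## 3. Results for Squared Distance

Throughout this section $\mathcal K$ has diameter $1$ and $0<\epsilon\le1$.

### 3.1. Agreement Implies Accuracy

**Definition 3.1.** An *$s$-cover* of a finite set $V\subseteq\mathcal K$ is a family of weights $\lambda_B\ge0$ on subsets of $V$ such that $\sum_{B\ni x,y}\lambda_B\ge1$ for all $x,y\in V$ with $\|x-y\|\le s$. The *clustering cost* of $\mathcal K$ is
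$$\Lambda(s):=\sup_{V,\pi}\ \min_{s\text{-covers }\lambda}\ \sum_B\lambda_B\operatorname{cost}_\pi(B).$$

The function $\Lambda$ is nondecreasing, and the single cluster $V$ shows that $\Lambda\le1$.

**Theorem 3.2.** *Let $\Phi(\epsilon):=\inf_{s>0}\{\Lambda(s)+4\epsilon/s^2\}$.*

*(i) On any $\mathcal K$-valued information structure satisfying rectangle substitutes, every protocol that makes Alice and Bob $\epsilon$-agree leaves them $\Phi(\epsilon)$-accurate.*

*(ii) There is a $\mathcal K$-valued information structure satisfying rectangle substitutes on which Alice and Bob $\epsilon$-agree without communicating, and each has error at least $10^{-9}\Phi(\epsilon)$.*

We have not optimized the constant in (ii), which is proved in Section 3.3. By Remark 2.2, part (i) follows from the next lemma.

**Lemma 3.3.** *Under rectangle substitutes, the initial expectations satisfy, for every $s>0$,*
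$$\mathbb E\|X-b\|^2\le\Lambda(s)+\mathbb E\|a-b\|^2/s^2.$$

*Proof.* Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\tau$. Let $X'$ be the truth at $(\sigma',\tau)$, and let $a'=a(\sigma')$. Then
$$\mathbb E\|X-b\|^2=\tfrac12\mathbb E\|X-X'\|^2,\qquad \tfrac12\mathbb E\|a-a'\|^2=\mathbb E\|a-\mathbb E[a\mid\tau]\|^2\le\mathbb E\|a-b\|^2.$$
For a cluster $B$ and a signal $v$ with $\mathbb P[a\in B,\tau=v]>0$, the same two-copy formula for variance gives
$$J(S_B\times\{v\})=\frac{\mathbb E\big[\|X-X'\|^2\,\mathbf 1\{a,a'\in B,\ \tau=v\}\big]}{2\,\mathbb P[a\in B\mid\tau=v]}.$$
The denominator is at most $2$, so (2) yields
$$\tfrac12\mathbb E\big[\|X-X'\|^2\,\mathbf 1\{a,a'\in B\}\big]\le\operatorname{cost}_\pi(B).$$
Sum these inequalities with the weights of an optimal $s$-cover. It follows that the event $\|a-a'\|\le s$ contributes at most $\Lambda(s)$ to $\frac12\mathbb E\|X-X'\|^2$. Since $\|X-X'\|\le1$, its complement contributes at most $\frac12\mathbb P[\|a-a'\|>s]\le\mathbb E\|a-b\|^2/s^2$. ∎

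### 3.2. Rates for Particular Sets

The following estimates are proved in Appendix A.

**Proposition 3.4.**

*(i) In any orthonormal coordinates, $\Lambda(s)\le4\sup_{x\in\mathcal K}\sum_i\min(x_i^2,2s^2)$.*

*(ii) If $\mathcal K$ contains a rectangular box with side lengths $h_1,\dots,h_d\le s$, then $\Lambda(s)\ge\frac14\sum_ih_i^2$.*

In particular, $\Lambda(s)=\Theta(\sup_{x\in\mathcal K}\sum_i\min(x_i^2,s^2))$ whenever $\mathcal K$ is closed under shrinking coordinates toward zero. This covers ellipsoids and $\ell_p$ balls.

**Corollary 3.5.** *The following hold with universal implied constants.*

*(i) If $\mathcal K$ has dimension $d$, then $\Phi(\epsilon)\le12\sqrt{d\epsilon}$. For a ball, $\Phi(\epsilon)=\Theta(\min\{1,\sqrt{d\epsilon}\})$. For an infinite-dimensional ball, $\Phi(\epsilon)=\Theta(1)$.*

*(ii) For the simplex on $k\ge2$ outcomes with error $\frac12\|x-y\|_2^2$, we have $\Phi(\epsilon)\le8\epsilon^{1/3}$ and $\Phi(\epsilon)=\Theta(\min\{\sqrt{k\epsilon},\epsilon^{1/3}\})$.*

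*(iii) For cumulative distribution functions on $[0,1]$ with error $\int_0^1(x(t)-y(t))^2\,dt$, we have $\Phi(\epsilon)=\Theta(\epsilon^{2/5})$.*

*Proof.* Monotonicity of $\Lambda$ gives $\Phi(\epsilon)\ge\min\{\Lambda(s),4\epsilon/s^2\}$ for every $s$. If $\mathcal K$ contains a $d$-dimensional cube of side $h$, then taking $s^2=\min\{h^2,\sqrt{\epsilon/d}\}$ in Proposition 3.4(ii) gives
$$\Phi(\epsilon)\ge\tfrac14\min\{dh^2,\sqrt{d\epsilon}\}.\tag{3}$$

(i) We have $\Lambda(s)\le8ds^2$, so $\Phi(\epsilon)\le2\sqrt{32d\epsilon}$. Also $\Phi\le1$. A ball of dimension at least $d$ contains a $d$-dimensional cube of side $d^{-1/2}$, so (3) gives the lower bounds.

(ii) Here $\mathcal K$ is the simplex scaled by $1/\sqrt2$. Since $\min(x_i^2,2s^2)\le\sqrt2s|x_i|$, we get $\Lambda(s)\le4s$. Take $s=\epsilon^{1/3}$ for the first bound, and use (i) for the bound $O(\sqrt{k\epsilon})$.

For the lower bound, consider the distributions that give mass $1/d$ to each of $d$ disjoint pairs of outcomes. They form a cube of side $1/d$. Apply (3) with $d=\min\{\lfloor k/2\rfloor,\lfloor\epsilon^{-1/3}\rfloor\}$.

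(iii) Use the Haar basis. The coefficient of $x$ on a dyadic interval of length $2^{-j}$ has absolute value at most $2^{-j/2}$ times the increase of $x$ on that interval. So the $2^j$ coefficients at level $j$ have absolute sum at most $2^{-j/2}$. For $s\le1$, this gives
$$\Lambda(s)\le8s^2+4\sum_{j\ge0}\min\{2^{j+1}s^2,\ \sqrt2\,s\,2^{-j/2}\}=O(s^{4/3}).$$
Take $s=\epsilon^{3/10}$.

For the lower bound, consider the step functions whose value on $[\frac{i-1}d,\frac id)$ lies in $[\frac{i-1}d,\frac id]$ for each $i$. They form a cube of side $d^{-3/2}$. Apply (3) with $d=\lfloor\epsilon^{-1/5}\rfloor$. ∎

### 3.3. The Matching Lower Bound

We first describe the signals. Let $P$ be a Markov transition matrix on a finite set $V$, with zero diagonal, that is reversible with respect to a positive distribution $\pi$. For $0<\eta\le10^{-4}$, let $Q$ be the matrix
$$\eta\sum_{j\ge1}j^{-4}P^j$$
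with its diagonal replaced by zero. Its row sums $p_v$ lie in $[\eta,1.1\eta]$.

The *walk signals* have $\mathcal S=\mathcal T=V$. The pair $(v,v)$ has weight $\pi_v$, and a pair $(u,v)$ with $u\ne v$ has weight $\pi_uQ(u,v)$. These weights are symmetric, and probabilities are proportional to them. As (1) is homogeneous, we check it using the weights themselves. We write
$$\kappa(S,T):=\sum_{u\in S,\,v\in T}\pi_uQ(u,v)$$
for the off-diagonal weight of a rectangle.

The proof rests on three lemmas, all proved in Appendix A. The first limits how far the event $\sigma\ne\tau$ can violate substitutes.

**Lemma 3.6.** *Let $\psi:[0,\infty)\to\mathbb R$ be $C^2$, concave and nondecreasing, with $\psi(0)=0$ and $-\psi''\le\psi'(3\eta)/(40\eta)$ on $[0,3\eta]$. For a set $E$ with diagonal weight $n$ and off-diagonal weight $m$, put $J_\psi(E)=n\psi(m/n)$, or $0$ if $n=0$. Then for all $S,T\subseteq V$, with $U=S\cap T$,*
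$$\sum_{u\in S}J_\psi(\{u\}\times T)+\sum_{v\in T}J_\psi(S\times\{v\})-J_\psi(S\times T)\le2\psi'(0)\,\kappa(U,U).$$

The second extracts a walk from the clustering cost. Fix a unit vector $\xi$, and let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Put $\phi_z(u)=\|u-z\|^2+s^2$.

**Lemma 3.7.** *Suppose that $48s^2\le R<\Lambda(s)$. Then there is a chain $(V,\pi,P)$ as above, with $V\subseteq\Pi\mathcal K$, such that:*

*(a) distinct points of $V$ are at least $s$ apart, and every step has length at most $3s$;*

*(b) $P(u,v)\le480s^2/R$ for all $u,v$;*

*(c) $\sum_{u,v\in U}\pi_uP(u,v)\le\frac{48}R\sum_{u\in U}\pi_u\phi_z(u)$ for all $U\subseteq V$ and $z\in\xi^\perp$.*

The third shows that the variance of this walk's locations pays for the violation in Lemma 3.6.

**Lemma 3.8.** *Take the chain of Lemma 3.7 and $\eta=10^{-5}R$. Let $U\subseteq V$ and $z\in\xi^\perp$, and suppose that $\|y_u-u\|\le s/4$ for each $u\in U$. Then*
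$$2\kappa(U,U)\le\sum_{u\in U}\pi_u\|y_u-z\|^2.$$

*Proof of Theorem 3.2(ii).* We may assume $\Phi(\epsilon)>0$. Put $R=\Phi(\epsilon)/8$ and $s^2=\epsilon/R$. The definition of $\Phi$ gives $\Lambda(s)\ge4R$. Since $\mathcal K$ contains a segment of length $1/2$, we may translate it and choose $\xi$ so that $t\xi\in\mathcal K$ for $|t|\le1/4$.

**Case 1: $R<48s^2$.** Then $R<7\sqrt\epsilon$. Put $q=\sqrt\epsilon/4$ and $h=\sqrt{2q}$. Let $\sigma$ be a uniform sign, and obtain $\tau$ by flipping it independently with probability $q$. Let $Y=1$ if $\sigma\ne\tau$, and $Y=h\sigma$ otherwise.

The expectations are $q+(1-q)h\sigma$ and $q+(1-q)h\tau$, so their mean squared difference is at most $8q^2\le\epsilon$. Each expert has error $q(1-q)(1+h^2)$, while $\operatorname{Var}Y=(1-q)(q+h^2)$. On the full rectangle, (1) therefore reduces to $4q^2\le q$, which holds. On a single row or column, (1) is an equality. The quantity $Y\xi/4$ lies in $\mathcal K$ and gives errors of at least $3\sqrt\epsilon/256\ge10^{-9}\Phi(\epsilon)$.

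**Case 2: $R\ge48s^2$.** Note that $s\le1$. Take the walk signals for the chain of Lemma 3.7, with $\eta=10^{-5}R$, and set
$$Y=\sigma+\mathbf 1\{\sigma\ne\tau\}\,\xi.$$
The two summands are orthogonal, so $J$ is the sum of their contributions.

*Substitutes.* Fix a rectangle $S\times T$ of positive weight, and let $U=S\cap T$. The indicator contributes $J_\psi$ with $\psi(t)=t/(1+t)$. Here $-\psi''\le2$, $\psi'(3\eta)\ge1/2$ and $\psi'(0)=1$. By Lemma 3.6, the indicator violates (1) by at most $2\kappa(U,U)$.

The summand $\sigma$ is constant on rows. Let $z$ be its mean on $S\times T$, and let $y_v$ be its mean on $S\times\{v\}$. For $v\in U$, this column has weight at least $\pi_v$. By the law of total variance, the summand $\sigma$ satisfies (1) with slack at least $\sum_{v\in U}\pi_v\|y_v-z\|^2$. Moreover, for $v\in U$,
$$\|y_v-v\|\le\sum_uQ(v,u)\|u-v\|\le3\eta s\sum_jj^{-3}\le s/4.$$
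By Lemma 3.8 the slack covers the violation, so (1) holds.

*Agreement.* In $\xi^\perp$, the mean squared disagreement is
$$\mathbb E\|\sigma-\mathbb E[\sigma\mid\tau]\|^2\le\mathbb E\|\sigma-\tau\|^2\le9\eta s^2\sum_jj^{-2}\le15\eta s^2.$$
In direction $\xi$, an expert with signal $v$ expects $p_v/(1+p_v)$. Every entry of every $P^j$ is at most $480s^2/R$ by (b). The row sums of $Q$ differ only through the deleted diagonal, so $|p_u-p_v|\le528\eta s^2/R\le s$. Since $\mathbb P[\sigma\ne\tau]\le1.1\eta$, we obtain $\mathbb E\|a-b\|^2\le17\eta s^2\le\epsilon$.

*Error.* Given that either one of the signals equals $v$, the indicator has variance $p_v/(1+p_v)^2\ge\eta/2$.

*Range.* Write $\sigma=\Pi x$ with $x\in\mathcal K$. As $\|x\|\le1$, we have $Y=x+t\xi$ with $|t|\le2$. Hence $Y/9=\frac19x+\frac89\cdot\frac t8\xi\in\mathcal K$. Replacing $Y$ by $Y/9$ preserves substitutes and $\epsilon$-agreement, and leaves errors of at least $\eta/162\ge10^{-9}\Phi(\epsilon)$. ∎

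## 4. Results for Other Divergence Measures

Now let $\mathcal K\subseteq[0,1]^d$, and let $G(x)=\sum_ig_i(x_i)$ be *separable*. Each $g_i$ is continuous and strictly convex on an interval containing $[0,1]$, and differentiable in its interior.

### 4.1. Separable Bregman Divergences

Following [FNW21], we say that $g$ satisfies the *$c$-approximate triangle inequality* if $\mathrm{JB}_g(x,y)+\mathrm{JB}_g(y,z)\ge c\,\mathrm{JB}_g(x,z)$ for all $x,y,z\in[0,1]$, where $0<c\le1$. Let $\omega_i$ be the least concave majorant of the modulus of continuity of $g_i$ on $[0,1]$, extended by a constant beyond $1$.

**Theorem 4.1.** *Suppose that each $g_i$ satisfies the $c$-approximate triangle inequality, and let $M$ be the power of two in $[4d,8d)$. Under rectangle substitutes, for every $\beta>0$, any protocol that makes Alice and Bob $\epsilon$-agree leaves each with error at most*
$$4d\,M^{1-\log_2c}\,\beta+2\sum_{i=1}^d\omega_i(\epsilon/\beta).$$

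For $d=1$, replacing $\beta$ by $\beta/2$ gives $8\beta/c^2+4\omega_1(\epsilon/\beta)$. Theorem 4.18 of [FNW21] has the same first term and the larger second term $16\,\omega_1\big((\epsilon/\beta)^{1/(1-\log_2c)}\big)$.

The role of Lemma 3.3 is now played by the following statement. Appendix B derives Theorem 4.1 from it.

**Lemma 4.2.** *Fix a relation "$x$ is near $y$" on $\mathcal K$. Suppose that a rounding has $\mathbb E[D_G(x\|Z_x)]\le R$ for all $x$, and $\mathrm{TV}(\rho_x,\rho_{x'})\le\frac12$ whenever $x$ and $x'$ are near a common point. For $v\in\mathcal T$, let $E_v=\{(u,v):a(u)\text{ is near }b(v)\}$. Under rectangle substitutes, $\sum_vJ(E_v)\le2R$.*

*Proof.* Put $A_{i,t}(E)=\mathbb E[(X_i-t)_+\mathbf 1_E]$ and $C_{i,t}(E)=\mathbb E[(t-X_i)_+\mathbf 1_E]$. We claim that
$$J(E)=\sum_i\int_{(0,1)}\min\{A_{i,t}(E),C_{i,t}(E)\}\,dg_i'(t).\tag{4}$$
Let $m=\mathbb E[X_i\mid E]$. If $m\in\{0,1\}$, coordinate $i$ contributes zero to both sides. Otherwise Taylor's formula gives
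$$D_{g_i}(y\|m)=\int_{(m,1)}(y-t)_+\,dg_i'(t)+\int_{(0,m]}(t-y)_+\,dg_i'(t).$$
Taking expectations proves (4), because $A_{i,t}(E)-C_{i,t}(E)=\mathbb P[E](m-t)$. In particular, $J$ is monotone under inclusion.

Take the weights of Lemma 2.3 for the law of $a(\sigma)$. Fix $v,i,t$, drop the subscripts $i,t$, and let $E_{v,B}=E_v\cap(S_B\times\{v\})$. Any two values of $a$ on $E_v$ lie together in clusters of total weight at least $\frac12$. Expanding the product as a sum over pairs of signals therefore gives
$$\sum_B\lambda_BA(E_{v,B})\,C(E_{v,B})\ge\tfrac12A(E_v)\,C(E_v).$$
Each product on the left is at most $\min\{A(E_{v,B}),C(E_{v,B})\}\cdot\max\{A(E_v),C(E_v)\}$. Hence
$$\sum_B\lambda_B\min\{A(E_{v,B}),C(E_{v,B})\}\ge\tfrac12\min\{A(E_v),C(E_v)\}.$$
By (4) and monotonicity, $\frac12J(E_v)\le\sum_B\lambda_BJ(S_B\times\{v\})$. Sum over $v$, then apply (2) and Lemma 2.3. ∎

### 4.2. KL Divergence

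We do not claim that the dependence on $d$ in Theorem 4.1 is optimal. For KL divergence, a better rounding gives a bound that the walk signals match.

**Theorem 4.3.** *Let $\mathcal K$ be the simplex on $k\ge2$ outcomes, let $G(x)=\sum_ix_i\log x_i$, and let $0<\epsilon\le1/k$.*

*(i) Under rectangle substitutes, any protocol that makes Alice and Bob $\epsilon$-agree leaves them $131\sqrt{k\epsilon\log(1/\epsilon)}$-accurate.*

*(ii) If $k\ge3$, there is an information structure satisfying rectangle substitutes on which they $\epsilon$-agree without communicating, and each has error at least $10^{-5}\sqrt{k\epsilon\log(e/(k\epsilon))}$.*

The bounds match up to a universal constant when $\epsilon\le k^{-2}$. For comparison, Corollary 4.17 of [FNW21] gives $O(\epsilon^{1/3}\log^{2/3}(1/\epsilon))$ for $k=2$. The proof is in Appendix B.

## 5. Connections to Markets

In a prediction market with many outcomes, the price is a probability vector. Suppose that two honest traders have signals that are rectangle substitutes for the market's scoring rule. Under the Brier score, disagreement of order $\delta^3$ guarantees $\delta$-accuracy however many securities are traded. Under the logarithmic score, disagreement of $1/k$ is compatible with constant error, so the standard of consensus must tighten as outcomes are added. We have not addressed whether strategic traders would reach such a consensus.

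Two quantitative questions remain open. The bounds of Theorem 4.3 differ by a factor of order $\sqrt{\log k}$ when $\epsilon$ is near $1/k$. We also do not know an analogue of Theorem 3.2 for general Bregman divergences.

## A. Details Omitted From Section 3

We use three standard facts about the affinity $\operatorname{aff}(\rho,\rho')=\sum_z\sqrt{\rho(z)\rho'(z)}$. It is multiplicative over independent coordinates. It satisfies $\mathrm{TV}\le\sqrt{1-\operatorname{aff}^2}$. For Poisson laws with means $\theta$ and $\theta'$, it equals $\exp(-\frac12(\sqrt\theta-\sqrt{\theta'})^2)$.

*Proof of Proposition 3.4.* (i) Let the $N_i$ be independent Poisson variables with means $x_i^2/(4s^2)$, and set
$$(Z_x)_i=2s\operatorname{sign}(x_i)\sqrt{N_i}.$$
The means are summable, so only finitely many $N_i$ are nonzero and $Z_x$ is discrete.

The laws of $(Z_x)_i$ and $(Z_y)_i$ have affinity at least $\exp(-(x_i-y_i)^2/(8s^2))$. This is an equality if $x_iy_i\ge0$; otherwise the affinity is $\exp(-(x_i^2+y_i^2)/(8s^2))$, which is larger. Thus $\mathrm{TV}(\rho_x,\rho_y)\le\|x-y\|/(2s)$, and twice the weights of Lemma 2.3 form an $s$-cover.

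If $N$ is Poisson with mean $\theta>0$, then $(\sqrt N-\sqrt\theta)^2$ is at most both $N+\theta$ and $(N-\theta)^2/\theta$. Its expectation is therefore at most $\min(2\theta,1)$. So $\mathbb E\|x-Z_x\|^2\le\sum_i\min(2x_i^2,4s^2)$, which proves (i).

(ii) Let $\pi$ be uniform on the $2^d$ vertices of the box. The edges in direction $i$ contained in a cluster $B$ are disjoint, and each contributes at least $2^{-d}h_i^2/2$ to coordinate $i$ of $\operatorname{cost}_\pi(B)$. An $s$-cover gives weight at least $1$ to each of the $2^{d-1}$ edges in direction $i$. Summing over $i$ proves (ii). ∎

*Proof of Lemma 3.6.* If $U$ is empty, every term vanishes, so assume that it is not. We have
$$\sum_{i+j=n}i^{-4}j^{-4}\le2(n/2)^{-4}\sum_{i\ge1}i^{-4}\le40n^{-4}.$$
It follows that
$$Q^2(u,v)\le40\eta\,Q(u,v)\qquad\text{for }u\ne v.\tag{5}$$
This inequality is the reason for using a heavy-tailed walk length.

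Write $Q(v,T)=\sum_{u\in T}Q(v,u)$. For $v\in U$, put
$$\alpha_v=Q(v,T),\qquad\beta_v=Q(v,S),\qquad\gamma_v=\alpha_v+\beta_v+\frac{\alpha_v\beta_v}{40\eta}\le3\eta.$$
Rows and columns indexed outside $U$ have no diagonal weight. By reversibility, the two sums in the lemma therefore add up to $\sum_{v\in U}\pi_v(\psi(\alpha_v)+\psi(\beta_v))$. The assumptions on $\psi$ give
$$\psi(\alpha_v)+\psi(\beta_v)-\psi(\alpha_v+\beta_v)=-\int_0^{\alpha_v}\!\!\int_0^{\beta_v}\psi''(x+y)\,dy\,dx\le\frac{\alpha_v\beta_v}{40\eta}\psi'(3\eta)\le\psi(\gamma_v)-\psi(\alpha_v+\beta_v).$$
By Jensen's inequality, the two sums are at most $\pi(U)\psi(\Gamma/\pi(U))$, where $\Gamma=\sum_{v\in U}\pi_v\gamma_v$.

It remains to bound $\Gamma$. Let $S'=S\setminus U$ and $T'=T\setminus U$. Then
$$\sum_{v\in U}\pi_v(\alpha_v+\beta_v)=2\kappa(U,U)+\kappa(U,T')+\kappa(S',U),$$
and
$$\alpha_v\beta_v\le2.2\eta\,Q(v,U)+Q(v,S')Q(v,T').$$
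Since $S'$ and $T'$ are disjoint, reversibility and (5) give
$$\sum_{v\in U}\pi_vQ(v,S')Q(v,T')\le\sum_{u\in S'}\pi_uQ^2(u,T')\le40\eta\,\kappa(S',T').$$
Together these show that $\Gamma\le\kappa(S,T)+2\kappa(U,U)$. As $0\le\psi'\le\psi'(0)$, we conclude that
$$\pi(U)\,\psi\big(\Gamma/\pi(U)\big)\le J_\psi(S\times T)+2\psi'(0)\kappa(U,U).\qquad∎$$

*Proof of Lemma 3.7.* Choose $(V_0,\pi^0)$ whose optimal $s$-cover costs at least $R$. The dual of this finite linear program gives a nonnegative measure $\nu_0$ on the ordered pairs at distance at most $s$, of mass at least $R$, such that
$$\nu_0(B\times B)\le\operatorname{cost}_{\pi^0}(B)\qquad\text{for all }B\subseteq V_0.\tag{6}$$
Averaging $\nu_0$ with its transpose makes it symmetric. We modify it in three steps.

*Step 1: project and round.* Cut the space into slabs of width $2s$ perpendicular to $\xi$. A uniformly random shift separates each pair with probability at most $\frac12$. Fix a shift for which the unseparated pairs have mass at least $R/2$, and discard the other pairs.

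Let $V_1$ be a maximal subset of $\Pi V_0$ with pairwise distances at least $s$. Send each $x\in V_0$ to a point $\hat x\in V_1$ within $s$ of $\Pi x$. Let $\nu_1$ and $\pi^1$ be the images of the remaining measure and of $\pi^0$. Pairs in the support of $\nu_1$ are at distance at most $3s$.

If $x$ is in the slab with midpoint $t$ and $z\in\xi^\perp$, then $\|x-z-t\xi\|^2\le\|\Pi x-z\|^2+s^2\le3\phi_z(\hat x)$. Applying (6) to the preimage of $U$ within each slab, and summing, gives
$$\nu_1(U\times U)\le3\sum_{u\in U}\pi^1_u\phi_z(u)\qquad\text{for all }U\subseteq V_1.\tag{7}$$

*Step 2: remove heavy pairs.* Call a pair $(u,v)$ with $u\ne v$ *heavy* if $\nu_1(u,v)>30s^2\pi^1_u$. Let $U_v=\{u:(u,v)\text{ is heavy}\}$ and $m_v=\nu_1(U_v\times\{v\})$. Applying (7) to $U_v\cup\{v\}$ with $z=v$ gives
$$\nu_1(v,v)+2m_v\le30s^2\pi^1(U_v)+3s^2\pi^1_v\le m_v+3s^2\pi^1_v.$$
Hence $\sum_v(\nu_1(v,v)+m_v)\le3s^2$. Deleting all loops, all heavy pairs and their reverses removes mass at most $6s^2\le R/8$.

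*Step 3: remove vertices of low degree.* Let $\deg(u)$ be the current mass of pairs with first entry $u$. Repeatedly delete a vertex with $\deg(u)\le R\pi^1_u/16$, along with its pairs. This removes mass at most $R/8$ in total.

We are left with a symmetric measure $\nu$ of mass $W\ge R/4$, on a set $V$ where $\deg(u)>R\pi^1_u/16$ for every $u$. Set $\pi_u=\deg(u)/W$ and $P(u,v)=\nu(u,v)/\deg(u)$. Property (a) holds by Step 1. Property (b) holds because no heavy pair remains. Property (c) follows from (7) and $\pi^1_u\le16W\pi_u/R$. ∎

*Proof of Lemma 3.8.* Write $\phi=\phi_z$ and $\langle f,g\rangle_\pi=\sum_u\pi_uf(u)g(u)$. Let $A\subseteq V$ and $f:V\to[0,1]$. Applying (c) to $A\cup\{f>t\}$ and integrating over $t\in[0,1]$ gives
$$\langle\mathbf 1_A,Pf\rangle_\pi\le\frac{48}R\langle\mathbf 1_A+f,\phi\rangle_\pi.$$
Take $f=P^{j-1}\mathbf 1_A$. By reversibility, $\langle f,\phi\rangle_\pi=\langle\mathbf 1_A,P^{j-1}\phi\rangle_\pi$. The function $\sqrt\phi$ is $1$-Lipschitz and at least $s$, so (a) gives $P^{j-1}\phi\le(3j-2)^2\phi$. Therefore
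$$\langle\mathbf 1_A,P^j\mathbf 1_A\rangle_\pi\le\frac{432j^2}R\langle\mathbf 1_A,\phi\rangle_\pi.$$
Summing with weights $\eta j^{-4}$ yields
$$\kappa(A,A)\le\frac{720\eta}R\langle\mathbf 1_A,\phi\rangle_\pi.\tag{8}$$

We may assume that $U$ is nonempty. Let $u_0$ be a point of $U$ closest to $z$, and let $A=U\setminus\{u_0\}$. By (a), each $u\in A$ has $\|u-z\|\ge s/2$. Hence
$$\phi(u)\le5\|u-z\|^2\le20\|y_u-z\|^2.$$
By (b), we also have $Q(u,u_0)\le528\eta s^2/R\le528\eta\,\phi(u)/R$. Combining these bounds with (8),
$$\kappa(U,U)=\kappa(A,A)+2\kappa(A,\{u_0\})\le\frac{20\cdot1776\,\eta}R\sum_{u\in A}\pi_u\|y_u-z\|^2.$$
Since $\eta/R=10^{-5}$, the coefficient is less than $\frac12$. ∎

## B. Details Omitted From Section 4

In both upper bounds we first consider the initial expectations and then apply Remark 2.2. With $E_v$ as in Lemma 4.2, write $q_v=1-\mathbb P[E_v\mid\tau=v]$.

*Proof of Theorem 4.1.* For each $i$, cut $[0,1]$ from left to right into intervals whose endpoints have $\mathrm{JB}_{g_i}=\beta$, allowing the last interval a smaller value. Uniform continuity makes this partition finite. Say that $x$ is near $y$ if $\mathrm{JB}_G(x,y)<\beta$. Since $\mathrm{JB}_{g_i}$ is monotone under inclusion of intervals, $x_i$ and $y_i$ then lie in the same or adjacent intervals.

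In each coordinate, merge the intervals into blocks of $M$ consecutive intervals, using a uniformly random offset. Two points near a common point fall in different blocks in some coordinate with probability at most $2d/M\le\frac12$.

By repeated halving and the approximate triangle inequality, the endpoints of a block have $\mathrm{JB}_{g_i}\le(2/c)^{\log_2M}\beta=M^{1-\log_2c}\beta$. Round each block to the point $z$ where $g_i'$ equals the slope of the block's chord. On the block, $D_{g_i}(\cdot\|z)$ is at most the largest gap between the chord and the graph. This gap is concave and vanishes at the endpoints, so it is at most twice its value at the midpoint. Lemma 4.2 thus applies with $R=2dM^{1-\log_2c}\beta$.

We bound the rest of the error by the modulus of continuity, as in [FNW21]. Let $b'=\mathbb E[X\mid E_v]$, so that $|b'_i-b_i(v)|\le q_v$. Then
$$\frac{J(\mathcal S\times\{v\})-J(E_v)}{\mathbb P[\tau=v]}=q_v\big(\mathbb E[G(X)\mid\tau=v,\ E_v^c]-G(b(v))\big)+(1-q_v)\big(G(b')-G(b(v))\big),$$
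where a term with coefficient zero is omitted. By concavity of $\omega_i$, the right side is at most $\sum_i(q_v\omega_i(1)+\omega_i(q_v))\le2\sum_i\omega_i(q_v)$. Markov's inequality gives $\mathbb E[q_\tau]\le\mathbb E[\mathrm{JB}_G(a,b)]/\beta$. Jensen's inequality and Remark 2.2 finish the proof. ∎

*Proof of Theorem 4.3(i).* Fix a real number $n>0$. Let the $N_i$ be independent Poisson variables with means $nx_i$, and use the add-one rounding $(Z_x)_i=(N_i+1)/n$. On the positive orthant,
$$D_G(x\|z)=\sum_i\big(x_i\log(x_i/z_i)-x_i+z_i\big).$$
Since $\mathbb E[nx_i/(N_i+1)]\le1$, Jensen's inequality gives $\mathbb E[D_G(x\|Z_x)]\le k/n$.

The Poisson affinity gives $\mathrm{TV}(\rho_x,\rho_y)\le\sqrt n\,\|\sqrt x-\sqrt y\|$, where roots are taken coordinatewise. Say that $x$ is near $y$ if $\|\sqrt x-\sqrt y\|\le1/(4\sqrt n)$. Lemma 4.2 yields $\sum_vJ(E_v)\le2k/n$.

The standard inequality $\mathrm{KL}(x\|y)\ge\|\sqrt x-\sqrt y\|^2$, applied from each of $x$ and $y$ to their midpoint, implies $\mathrm{JB}_G(x,y)\ge\frac14\|\sqrt x-\sqrt y\|^2$. Hence $\mathbb E[q_\tau]\le64n\,\mathbb E[\mathrm{JB}_G(a,b)]$.

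Let $O$ be an outcome drawn from $X$. Bob's error given $\tau=v$ is the mutual information $I(O;\sigma\mid\tau=v)$. Apply the chain rule, first revealing whether $E_v$ holds. With $H$ the binary entropy, this gives
$$I(O;\sigma\mid\tau=v)\le H(q_v)+\frac{J(E_v)}{\mathbb P[\tau=v]}+q_v\log k\le\frac{J(E_v)}{\mathbb P[\tau=v]}+f(q_v),$$
where $f(q)=q\log(ek/q)$ is concave and increasing on $[0,k]$. By Jensen's inequality and Remark 2.2, the final error is at most $2k/n+f(\min\{1,64n\epsilon\})$.

Put $\ell=\log(1/\epsilon)\ge\log k$, and choose $n$ so that $64n\epsilon=\sqrt{k\epsilon/\ell}$, which is less than $2$. The first term is then $128\sqrt{k\epsilon\ell}$. The second is at most
$$\sqrt{k\epsilon/\ell}\,\Big(1+\tfrac12\log(k\ell/\epsilon)\Big)\le3\sqrt{k\epsilon\ell}.\qquad∎$$

*Proof of Theorem 4.3(ii).* Set
$$d=\Big\lfloor\frac{k-1}2\Big\rfloor\ge\frac k4,\qquad\ell=\log\frac e{k\epsilon}\ge1,\qquad\eta=10^{-4}\sqrt{k\epsilon/\ell},\qquad L=\log\frac1\eta.$$
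Then $\ell/2\le L\le10\ell$. Put $r=40\eta$ and $h=\sqrt{8\eta L}<1$.

Take the walk signals for the simple random walk on $V=\{0,1\}^d$, with $\pi$ uniform. By symmetry, all row sums $p_v$ have a common value $p$. A walk of $j$ steps changes coordinate $i$ with probability at most $j/d$, so
$$\sum_{u:\,u_i\ne v_i}Q(v,u)\le\frac\eta d\sum_jj^{-3}\le\frac{5\eta}{4d}.\tag{9}$$

Let $Y$ be the point mass at an outcome $O\in\{*\}\cup([d]\times\{0,1\})$, drawn as follows. If $\sigma\ne\tau$, then $O=*$. If $\sigma=\tau=v$, then $O=*$ with probability $r$. Otherwise $O=(i,w)$, where $i$ is uniform in $[d]$ and the bit $w$ equals $v_i$ with probability $(1+h)/2$.

*Substitutes.* The quantity $J(E)$ is the weight of $E$ times $I(O;\sigma,\tau\mid E)$. The chain rule splits it into two parts: the information about $\mathbf 1\{O=*\}$, and the information about $O$ given $O\ne*$.

The first part is $J_\psi$, where
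$$\psi(t)=(1+t)H\Big(\frac{r+t}{1+t}\Big)-H(r),\qquad\psi'(t)=\log\frac{1+t}{r+t}.$$
We have $-\psi''\le1/(40\eta)$, $\psi'(0)\le L$, and $\psi'(3\eta)\ge\log\frac1{43\eta}\ge L/2\ge1$. So Lemma 3.6 applies.

Fix $S$ and $T$, and let $U=S\cap T$. Coordinate $i$ splits $U$ into two parts; let $n_i$ be the $\pi$-weight of the lighter one. Two distinct points of $U$ differ in some coordinate $i$, and then one of them lies in that lighter part. By (9), $\kappa(U,U)\le\frac{5\eta}{2d}\sum_in_i$. The first part of $J$ thus violates (1) by at most $\frac{5\eta L}d\sum_in_i$.

The second part vanishes on each row and column, since $O\ne*$ forces $\sigma=\tau$. On $S\times T$ it equals $(1-r)\pi(U)\,I(w;v\mid i)$, with $v$ uniform on $U$. Pinsker's inequality bounds this from below by
$$(1-r)\pi(U)\cdot\frac{2h^2}d\sum_i\operatorname{Var}(v_i)\ge\frac{(1-r)h^2}d\sum_in_i\ge\frac{5\eta L}d\sum_in_i.$$
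Hence (1) holds.

*Agreement.* Either expert, on seeing $v$, gives probability $(r+p)/(1+p)$ to $*$. Conditional on $O\ne*$, that expert uses the law of $(i,w)$ associated with $v$. So the posteriors for two signals at Hamming distance $j$ have
$$\mathrm{JB}_G\le\frac jd\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+h}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\le\frac{jh^2}d.$$
By (9), the expected Hamming distance is at most $5\eta/4$. Therefore $\mathbb E[\mathrm{JB}_G(a,b)]\le10\eta^2L/d\le\epsilon$.

*Error.* The first part of $J$ alone gives each expert an error of
$$\frac{\psi(p)}{1+p}\ge\frac{p\,\psi'(3\eta)}{1+p}\ge\frac{\eta L}4\ge10^{-5}\sqrt{k\epsilon\ell}.\qquad∎$$
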